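\documentclass{amsart}
\usepackage{amssymb}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\Z}{\mathbb Z}
\newcommand{\Sg}{\mathrm{Sg}}
\newcommand{\Ap}{\mathrm{Ap}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\mo}{\mathsf m_0}
\newcommand{\E}{\mathsf E}

\begin{document}

\title[Counting the exceptions to sparsity bounds]{Counting the Exceptions to Sparsity Bounds for Linear Diophantine Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A feasible system $Ay=b$, $y\in\Z^t_{\ge0}$, of rank $r$ and height at most $H$ has a solution with at most $r+\log_2H$ non-zero entries. We determine how many right-hand sides must be given up in order to lower this bound. For one equation and fixed $0<\beta<1$, the largest possible number of $b$ that need at least $\beta\log_2H$ non-zero entries is $H^{h(\beta)}$, up to powers of $\log H$. Here $h$ equals $1$ on $(0,1/2]$ and is the binary entropy on $[1/2,1)$. For the threshold $\log H/\log z$, where $z\to\infty$ and $z=o(\log H)$, the answer is $H\exp((1+o(1))\pi(z))$, again up to a power of $\log H$, with $\pi$ the prime counting function. Both results hold in every fixed rank, with an extra factor $R^{r-1}$, if one counts sums of at most $R$ columns and $R\ge H$. The lower bounds come from explicit knapsacks.
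\end{abstract}

\maketitle

\section{Introduction}\label{s:intro}

Let $X\subset\Z^d$ be a finite set of non-zero vectors, and let $A$ be the matrix whose columns they are. This paper concerns the distribution, as $b$ varies, of the optimal value
\begin{equation}\label{eq:main}
\mo(b)=\min\{\|y\|_0: Ay=b,\ y\in\Z^X_{\ge0}\},
\end{equation}
where $\|y\|_0$ is the number of non-zero entries of $y$.

We first fix notation. We write $\log$ for the logarithm to base two and $\ln$ for the natural one. The feasible right-hand sides form the semigroup $\Sg(X)$, and
\[
\Sg_R(X)=\{Ay: y\in\Z^X_{\ge0},\ \|y\|_1\le R\}
\]
is the set of sums of at most $R$ generators. Let $r$ be the rank of $A$, and let $\Z X$ be the lattice generated by $X$. With $I$ running over the linearly independent $r$-element subsets of $X$, put
\[
H(X)=\Big(\sum_I[\Z X:\Z I]^2\Big)^{1/2},\qquad \Delta(X)=\max_I\,[\Z X:\Z I]\le H(X).
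\]
By the Cauchy--Binet formula, $H(X)$ is the height used in \cite{ADOO}. For a knapsack, that is, for $X\subset\Z_{>0}$, we have $\Delta(X)=\max(X)/\gcd(X)$. Our object of study is the number of \emph{exceptions} to a proposed bound $\mo<k$:
\begin{align*}
\E_X(k)&=\#\{b\in\Sg(X):\mo(b)\ge k\},\\
\E_X(k,R)&=\#\{b\in\Sg_R(X):\mo(b)\ge k\}.
\end{align*}
We let $\E_r(H,k,R)$ be the maximum of $\E_X(k,R)$ over all $X$ of rank $r$ with $H(X)\le H$.

Refining a theorem of Eisenbrand and Shmonin \cite{ES}, Aliev, De Loera, Oertel and O'Neill \cite{ADOO} proved that every $b\in\Sg(X)$ satisfies
\begin{equation}\label{eq:ADOO}
\mo(b)\le r+\lfloor\log H(X)\rfloor,
\end{equation}
and that $\mo(b)\le1+\lfloor\log\max(X)\rfloor$ for knapsacks. Aliev, Averkov, De Loera and Oertel \cite{AADO} replaced $\max(X)$ by $\min(X)/\gcd(X)$. As long as the bound has to hold for every $b$, the coefficient of the logarithm cannot be reduced (see Example~\ref{e:binary}).

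Much more is true for most $b$. Section~3 of \cite{ADOO} shows that $\mo$ is eventually periodic, and closes by asking for a bound that holds for all but finitely many $b$. For knapsacks it answers with the size of the smallest relatively prime subset of $X$, which is a valid bound beyond a Frobenius number. If $X\subset\{1,\dots,N\}$ contains a coprime pair, this allows on the order of $N^2$ exceptions. In general rank, Oertel, Paat and Weismantel \cite[Theorem~1]{OPW1} bounded $\mo$ on a set of asymptotic density one, in terms of the number of prime factors of the maximal minors. In \cite[Theorem~1.1]{OPW2} they estimated the density of the right-hand sides with a solution of given sparsity. These works are the closest to ours. Following Gomory \cite{Gomory}, they look at right-hand sides deep inside the cone, and the density does not register the others. To our knowledge, the number of exceptions to the bounds lying between \eqref{eq:ADOO} and the eventual one has not been determined before, even for knapsacks.

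\subsection{Our contributions}

We answer three questions.

\begin{enumerate}
\item How many exceptions does it cost to improve \eqref{eq:ADOO} by a constant factor?

Define
\[
h(\beta)=\begin{cases}1,&0<\beta\le1/2,\\ -\beta\log\beta-(1-\beta)\log(1-\beta),&1/2\le\beta<1.\end{cases}
\]

\begin{thm}\label{t:entropy}
Fix $r\ge1$ and $0<\beta<1$. There is a constant $C=C(r,\beta)$ such that, whenever $R\ge H\ge C$,
\[
(\log H)^{-C}\le\frac{\E_r(H,\beta\log H,R)}{H^{h(\beta)}R^{r-1}}\le(\log H)^{C}.
\]
\end{thm}

Thus the cost rises with the size of the improvement until the bound has been halved. After that, any further constant factor costs only powers of $\log H$.

\item How far can one go before the cost rises again?

The answer involves the number $\pi(z)$ of primes up to $z$.

\begin{thm}\label{t:primes}
Fix $r\ge1$ and $0<\varepsilon<1$. There are constants $z_0,\delta>0$ such that, whenever $z_0\le z\le\delta\ln H$ and $R\ge H$,
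\[
e^{(1-\varepsilon)\pi(z)}\le\frac{\E_r(H,\log H/\log z,R)}{HR^{r-1}}\le(\log H)^4\,e^{(1+\varepsilon)\pi(z)}.
\]
\end{thm}

In other words, for $k$ in this range, the largest possible number of knapsack right-hand sides that need $k$ generators is about $H\exp(\pi(H^{1/k}))$. Some restriction on $z$ is necessary, because at $z=\ln H$ a knapsack can have infinitely many exceptions (Remark~\ref{r:range}).

\item What happens below that range, for knapsacks whose eventual bound is at most $2$?

\begin{thm}\label{t:pair}
Fix $0<\gamma<1$. As $N\to\infty$, the maximum of $\E_X(\gamma\log N/\log\log N)$, over the sets $X\subset\{1,\dots,N\}$ that contain two coprime integers, is $N^{2-\gamma+o(1)}$.
\end{thm}
\end{enumerate}

The upper bounds are proved in Section~\ref{s:upper} and the lower bounds in Section~\ref{s:lower}. The only outside result of any depth that we use is the prime number theorem.

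The proofs give slightly more than is stated. The upper bounds in Theorems~\ref{t:entropy} and~\ref{t:primes} hold for all $R\ge1$ and require only $\Delta(X)\le H$. For $r=1$ they do not depend on $R$, and the matching examples consist of positive integers not exceeding $H$. This yields the following statement about the knapsack bound of \cite{ADOO}.

\begin{cor}\label{c:knapsack}
Fix $0<\beta<1$ and let $N\to\infty$. The maximum of $\E_X(\beta\log N)$ over all $X\subset\{1,\dots,N\}$ is $N^{h(\beta)}$, up to a factor $(\log N)^{O(1)}$ in either direction. Moreover, for every such $X$, all but $O(N(\log N)^4)$ feasible right-hand sides have a solution with fewer than $\beta\log N$ non-zero entries. The implied constants depend only on $\beta$.
\end{cor}

\section{Upper bounds through Ap\'ery sets and short relations}\label{s:upper}

In this section $X$ has rank $r$, and $H\ge\Delta(X)$ is a real number that is large in terms of $r$. We put $n=\lfloor2\log H\rfloor$. A \emph{relation} is an integer vector in the kernel of $A$. We will need the function
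\begin{equation}\label{eq:sigma}
\sigma(z)=\sum_{p\le z}\ln\frac zp=\int_2^z\frac{\pi(t)}t\,dt\sim\pi(z)\sim\frac z{\ln z}\qquad(z\to\infty),
\end{equation}
where the sum is over primes.

The plan is to trap all exceptions in a single small Ap\'ery set, and then to count the large supports within that set.

\subsection{Standard solutions and Ap\'ery sets}

Choose $I\subset X$ attaining $\Delta(X)$ and use it as a coordinate basis. By Cramer's rule $X\subset[-1,1]^r$, and $\Z X$ is a union of $\Delta(X)$ cosets of $\Z^r$. Consequently
\begin{equation}\label{eq:count}
\#\{Ay:y\in\Z^X,\ \|y\|_1\le T\}\le H(3T)^r\qquad(T\ge1).
\end{equation}

For an integer $Q\ge2$, call $Y\subset X$ \emph{$Q$-free} if the sums $\sum_{x\in Y}y_xx$ with integers $0\le y_x<Q$ are distinct. Equivalently, $Y$ supports no non-zero relation of maximum norm less than $Q$. The next lemma is the pigeonhole argument of \cite{ES}.

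\begin{lemma}\label{l:free}
A $Q$-free set $Y$ satisfies $|Y|\le n-2$ and $|Y|\le r+2\ln H/\ln Q$.
\end{lemma}

\begin{proof}
Let $j=|Y|\ge1$. Since $Y$ is also $2$-free, \eqref{eq:count} gives $2^j\le H(6j)^r$. For large $H$ this forces $j\le n-2$. Using \eqref{eq:count} again, $Q^j\le H(3nQ)^r\le H^2Q^r$.
\end{proof}

Order $\Z^X_{\ge0}$ by $\|\cdot\|_1$, breaking ties lexicographically. The \emph{standard solution} of $b\in\Sg(X)$ is its smallest solution in this order. Let $\mathcal S$ be the set of standard solutions, so that $A$ maps $\mathcal S$ bijectively onto $\Sg(X)$. The order is invariant under translation. Hence $\mathcal S$ is a \emph{down-set}: if $y\in\mathcal S$ and $0\le y'\le y$, then $y'\in\mathcal S$. It follows that
\begin{equation}\label{eq:standard}
\{x\in X:y_x\ge Q-1\}\text{ is $Q$-free for every }y\in\mathcal S .
\end{equation}
In particular $\|y\|_0\le n$ on $\mathcal S$. Also, $b\in\Sg_R(X)$ exactly when its standard solution has $\|y\|_1\le R$.

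The \emph{Ap\'ery set} of $c\in\Sg(X)$ is $\Ap(c)=\Sg(X)\setminus(c+\Sg(X))$.

\begin{lemma}\label{l:apery}
Let $R,T\ge1$ and $c\in\Sg_T(X)$. The standard solutions of the elements of $\Ap(c)\cap\Sg_R(X)$ form a down-set with at most $r3^r\,THR^{r-1}$ elements.
\end{lemma}

\begin{proof}
If $y'\le y$ and $Ay'\in c+\Sg(X)$, then $Ay\in c+\Sg(X)$. So the set in question is a down-set.

For the count we may assume $c\ne0$, as $\Ap(0)$ is empty. A coset of $\Z c$ contains at most one element of $\Ap(c)$, and $\Sg_R(X)\subset[-R,R]^r$. Each coset that meets this cube contains a point $v$ of the cube such that $v+c$ lies outside it. Since $\|c\|_\infty\le T$, all such points lie in $r$ boxes, each having one side of length $T$ and the others of length $2R$. These boxes contain at most $rH(T+1)(2R+1)^{r-1}$ points of $\Z X$.
\end{proof}

\subsection{Sparse solutions outside one Ap\'ery set}

The following proposition is the main step. Its proof bounds how often a prime can obstruct the removal of a generator by the rank of a lattice, an idea used in \cite[Theorem~1]{AADO}. Here that lattice is obtained by dividing out only the short relations, so that generators can be removed while the coefficients change very little. The price is that the rank can be large, and we show that it pays for itself in a pigeonhole count.

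\begin{prop}\label{p:deep}
Let $z\ge2$, and let $K\ge Q\ge2$ be integers with $K\ge e^{\sigma(z)}$. Put $T=6n^4KQ^2$.
\begin{enumerate}[(i)]
\item There is $c\in\Sg_T(X)$ such that every $b\in c+\Sg(X)$ satisfies
\[
\mo(b)\le\frac{\ln H+r\ln(6nK)}{\ln z}+2r+\frac{4\ln H}{\ln Q}.
\]
\item If $X\subset\Z_{>0}$ contains two coprime integers, there is $c\in\Sg_T(X)$ such that every $b\in c+\Sg(X)$ satisfies
\[
\mo(b)\le\frac{\max\{0,\ \ln(6nH/K)+2\sigma(z)\}}{\ln z}+4+\frac{4\ln H}{\ln Q}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
Let $U$ be a maximal $Q$-free subset of $X$. For part (ii), add the coprime pair to $U$. In both cases $|U|\le n$. By maximality, each $x\in X\setminus U$ has an expression
\begin{equation}\label{eq:anchor}
q_xx=\sum_{a\in U}c_{xa}a,\qquad 1\le q_x<Q,\quad |c_{xa}|<Q,
\end{equation}
with integer coefficients. Set
\[
D=6n^3KQ^2,\qquad c=D\sum_{a\in U}a\in\Sg_T(X).
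\]

Let $b=c+Ay$ with $y\in\mathcal S$. The set $W=\{x:y_x\ge K\}$ is $Q$-free by \eqref{eq:standard}. Put $Y_0=\supp(y)\setminus(U\cup W)$ and $b'=\sum_{x\in Y_0}y_xx$. We will find a small set $Y\subset Y_0$ and integers $v_x$ with
\begin{equation}\label{eq:rewrite}
b'=\sum_{x\in Y}v_xx+\sum_{a\in U}v_aa,\qquad 0\le v_x<q_x\quad(x\in Y),
\end{equation}
and $|v_a|\le D$ for $a\in U$. Adding $c+\sum_{x\in U\cup W}y_xx$ then gives a non-negative solution for $b$, so that
\begin{equation}\label{eq:support}
\mo(b)\le|Y|+|U|+|W|.
\end{equation}

\emph{Removing generators.} By \eqref{eq:anchor}, a coefficient $u$ of $x\notin U$ can be reduced modulo $q_x$ while changing each coefficient on $U$ by at most $|u|Q$. Doing this to $b'$ gives \eqref{eq:rewrite} with $Y=Y_0$ and $|v_a|\le nKQ$.

Suppose we have \eqref{eq:rewrite} for some $Y\subset Y_0$. Let $\Gamma\subset\Z^{Y\cup U}$ be the set of integer points in the real span of the relations on $Y\cup U$ of maximum norm at most $K$. Every element of $\Gamma$ is a relation. For $x\in Y$, the $x$-coordinates of the elements of $\Gamma$ form a group $g_x\Z$ with $g_x\ge1$, and $g_x$ divides $q_x$ because the relation \eqref{eq:anchor} lies in $\Gamma$.

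Assume that $g_x=1$ for some $x\in Y$. Choose a basis of the span of $\Gamma$ consisting of relations of norm at most $K$. It has at most $2n$ members. These and the integer points of their fundamental parallelepiped generate $\Gamma$, and they all have norm at most $2nK$. Their $x$-coordinates generate the finite group $\Z/q_x\Z$, so every residue is a sum of fewer than $q_x$ of them. Hence there is $\ell\in\Gamma$ with
\[
\|\ell\|_\infty\le2nKQ,\qquad \ell_x\equiv-v_x\pmod{q_x}.
\]
Add $\ell$ to $v$, and reduce the coefficients on $Y$ again. The coefficient of $x$ becomes zero, and we delete $x$ from $Y$. Before the reduction the coefficients on $Y$ are at most $3nKQ$ in absolute value. So each coefficient on $U$ changes by at most $2nKQ+3n^2KQ^2\le5n^2KQ^2$.

Repeat this step, recomputing $\Gamma$ each time. After at most $n$ steps we reach \eqref{eq:rewrite} with $|v_a|\le D$ for all $a\in U$, and with $g_x\ge2$ for all $x\in Y$.

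\emph{Bounding what remains.} The group $G=\Z^{Y\cup U}/\Gamma$ is free abelian. Let $\rho$ be its rank. Reducing the $x$-coordinate modulo $g_x$ for each $x\in Y$ defines a surjection $G\to\bigoplus_{x\in Y}\Z/g_x\Z$. Therefore each prime divides at most $\rho$ of the numbers $g_x$. Choosing a prime factor $p_x$ of each $g_x$, we obtain
\begin{equation}\label{eq:primes}
\prod_{x\in Y}g_x\ge z^{|Y|}\prod_{x\in Y}\frac{p_x}z\ge z^{|Y|}\prod_{p\le z}\Big(\frac pz\Big)^{\rho}=z^{|Y|}e^{-\rho\sigma(z)}.
\end{equation}

By \eqref{eq:anchor}, the unit vectors indexed by $U$ span $G\otimes\mathbb Q$. Choose $U_0\subset U$ of size $\rho$ whose unit vectors are independent in $G$. We claim that the sums
\[
\sum_{x\in Y}u_xx+\sum_{a\in U_0}u_aa,\qquad 0\le u_x<g_x,\quad 0\le u_a<K,
\]
are distinct. If two of them agree, the difference of their coefficient vectors is a relation of norm at most $K$, so it lies in $\Gamma$. Its coordinate at $x\in Y$ is then a multiple of $g_x$ of absolute value less than $g_x$, hence zero. Its other coordinates vanish by the choice of $U_0$. This proves the claim. Now \eqref{eq:count} and \eqref{eq:primes} give
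\begin{equation}\label{eq:budget}
z^{|Y|}\big(Ke^{-\sigma(z)}\big)^{\rho}\le H(6nK)^r.
\end{equation}
Since $Ke^{-\sigma(z)}\ge1$, part (i) follows from \eqref{eq:support}, \eqref{eq:budget} and Lemma~\ref{l:free}.

In part (ii) we have $r=1$ and $\rho\ge1$. If $\rho=1$, then $\Gamma$ is the lattice of all relations on $Y\cup U$. Every $x\in Y$ is an integer combination of the coprime pair and so has $g_x=1$. Thus $Y$ is empty. If $\rho\ge2$, then \eqref{eq:budget} gives $z^{|Y|}\le6nHe^{2\sigma(z)}/K$. In either case the stated bound follows as before.
\end{proof}

If $k$ exceeds the bound in the proposition, then every $b$ with $\mo(b)\ge k$ lies in $\Ap(c)$. By Lemma~\ref{l:apery},
\begin{equation}\label{eq:exceptions}
\E_X(k,R)\le6r3^r\,n^4KQ^2\,HR^{r-1}.
\end{equation}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:primes}]
Put $\eta=\varepsilon/2$ and $z'=(1+\eta)z$, and take $\delta\le\min\{1,\ln(1+\eta)/(4r)\}$. Apply Proposition~\ref{p:deep}(i) with $z'$ in place of $z$, and with
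\[
K=\lceil e^{\sigma(z')}\rceil,\qquad Q=\lceil\exp((\ln z)^3)\rceil .
\]
For large $z$ we have $K\ge Q$ and $\ln K\le2z/\ln z$. The bound of the proposition is less than $k=\ln H/\ln z$ provided that
\[
r\ln(6nK)\ln z+2r\ln z\ln z'+\frac{4\ln H\ln z'}{(\ln z)^2}<\ln(1+\eta)\ln H .
\]
Here $r\ln K\ln z\le2rz\le\frac12\ln(1+\eta)\ln H$. The rest of the left side is $o(\ln H)$ as $z\to\infty$, uniformly for $\ln H\ge z$. So \eqref{eq:exceptions} holds once $z_0$ is large enough. Finally, $n\le2\log H$, and $\ln(KQ^2)=(1+\eta+o(1))\pi(z)$ by \eqref{eq:sigma}.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:pair}]
Fix $0<\eta<\gamma$. Apply Proposition~\ref{p:deep}(ii) with
\[
H=N,\qquad z=\ln N,\qquad K=\lceil N^{1-\gamma+\eta}\rceil,\qquad Q=\lceil\exp((\ln\ln N)^2)\rceil.
\]
Since $\sigma(z)=o(\ln N)$, its hypotheses hold for large $N$, and its bound is
\[
(\gamma-\eta+o(1))\log N/\log\log N.
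\]
By \eqref{eq:exceptions}, which for $r=1$ does not depend on $R$, there are at most $N^{2-\gamma+\eta+o(1)}$ exceptions. Now let $\eta\to0$.
\end{proof}

\subsection{Large supports in a down-set}

The second ingredient of Theorem~\ref{t:entropy} says that cubes have the heaviest supports among down-sets. Differentiating it at $s=1$ gives the theorem of Lev \cite{Lev} that the mean support size in a finite down-set $F$ is at most $\frac12\log|F|$. The proof is a standard induction on slices, and we claim no novelty for it.

\begin{lemma}\label{l:downset}
Let $s\ge1$ and $\tau=\log(1+s)$. Every finite down-set $F\subset\Z^t_{\ge0}$ satisfies $\sum_{y\in F}s^{\|y\|_0}\le|F|^\tau$.
\end{lemma}

\begin{proof}
As $\tau\ge1$, the function $(1+w)^\tau-w^\tau$ is non-decreasing in $w\ge1$, and it equals $s$ at $w=1$. Therefore
\begin{equation}\label{eq:twopoint}
u^\tau+sv^\tau\le(u+v)^\tau\qquad(u\ge v\ge0).
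\end{equation}
We use induction on $t$, the case $t=0$ being trivial. The slices of $F$ by the last coordinate are down-sets, of sizes $f_0\ge f_1\ge\cdots$. By induction the sum is at most $f_0^\tau+s\sum_{j\ge1}f_j^\tau$. Repeated use of \eqref{eq:twopoint} bounds this by $(\sum_jf_j)^\tau$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{t:entropy}]
Apply Proposition~\ref{p:deep}(i) with the constants $z=Q=2^{\lceil10/\beta\rceil}$ and $K=\max\{Q,\lceil e^{\sigma(z)}\rceil\}$. Its bound is at most $\frac\beta2\log H+O(\log n)$, which is less than $\beta\log H$ for large $H$. So, by Lemma~\ref{l:apery}, the standard solutions of all the exceptions in $\Sg_R(X)$ lie in a down-set $\mathcal F\subset\mathcal S$ with
\begin{equation}\label{eq:F}
|\mathcal F|=O(n^4HR^{r-1}).
\end{equation}
This settles the case $\beta\le1/2$, and also the second assertion of Corollary~\ref{c:knapsack}.

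Let $\beta>1/2$, and put $s=\beta/(1-\beta)>1$ and $\tau=\log(1+s)>1$. Applying Lemma~\ref{l:downset} to $\mathcal F$ itself would lose a power of $R$, so we first split $\mathcal F$ into small down-sets. Fix an integer $q\ge2$ with $q^{\tau-1}\ge s$. Write each $y\in\mathcal F$ as $u+v$, where $u$ keeps the entries that are at least $q$ and $v$ keeps the others. For a given $u$, the vectors $v$ that occur form a down-set $F_u$.

The vectors $v+w$, with $v\in F_u$ and $w\in\{0,\dots,q-1\}^{\supp(u)}$, are distinct elements of $\mathcal S$, and each has $\|v+w\|_1\le nq$. Hence \eqref{eq:count} gives
\[
q^{\|u\|_0}|F_u|\le M:=H(3nq)^r.
\]
By Lemma~\ref{l:downset} and the choice of $q$,
\[
\sum_{v\in F_u}s^{\|u+v\|_0}\le s^{\|u\|_0}|F_u|^\tau\le s^{\|u\|_0}\Big(\frac M{q^{\|u\|_0}}\Big)^{\tau-1}|F_u|\le M^{\tau-1}|F_u|.
\]
The standard solution of an exception has at least $\beta\log H$ non-zero entries. Summing over $u$ and using \eqref{eq:F}, we obtain
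\[
\E_X(\beta\log H,R)\le s^{-\beta\log H}M^{\tau-1}|\mathcal F|=O\big(n^{4+r(\tau-1)}H^{\tau-\beta\log s}R^{r-1}\big).
\]
It remains to note that $\tau-\beta\log s=h(\beta)$.
\end{proof}

\section{Knapsacks with many exceptions}\label{s:lower}

It is enough to construct examples of rank one. Given $X\subset\Z_{>0}$, let $X'\subset\Z^r$ consist of the vectors $xe_1$ for $x\in X$, together with $e_2,\dots,e_r$. Then $H(X')=H(X)$, and a right-hand side for $X'$ needs at least as many generators as its first coordinate does for $X$. Letting each of the other coordinates range over the integers in $[0,R/r]$ gives
\begin{equation}\label{eq:lift}
\E_{X'}(k,R)\ge(R/r)^{r-1}\,\E_X(k,R/r).
\end{equation}

\subsection{Binary digits}

We start with the vectors $(2^i,1)$ of Eisenbrand and Shmonin \cite{ES}, which are also used in \cite{ADOO}, and merge their two coordinates into one.

\begin{example}\label{e:binary}
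Let $X_t=\{2^t+2^i:0\le i<t\}$. Suppose that $0\le s<2^t$ has $j$ binary digits equal to one, and put $b=j2^t+s$. The binary expansion of $s$ gives a solution for $b$ with $j$ non-zero entries, each equal to one.

There is no other solution. Indeed, any solution $y$ has $\|y\|_1\le j$, because $b<(j+1)2^t$, and it satisfies $\sum_iy_i2^i\equiv s\pmod{2^t}$. Repeatedly merge two equal powers of two in this sum, discarding $2^t$ whenever it appears. The process ends at the binary expansion of $s$, which has $j$ terms, and each merge lowers the number of terms. So no merge takes place.

Thus at least $\binom tj$ elements of $\Sg_t(X_t)$ have $\mo(b)=j$. The case $j=t$ comes within one of the knapsack bound of \cite{ADOO}.
\end{example}

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:entropy}]
Take $t=\lfloor\log H-\log\log H\rfloor-1$. Then $\max(X_t)\le H$ and $H(X_t)\le2^{t+1}\sqrt t\le H$. Let $j=\max\{\lceil t/2\rceil,\lceil\beta\log H\rceil\}$. For large $H$ we have $j<t$ and
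\[
j/t=\max\{\beta,1/2\}+O(\log t/t).
\]
The usual entropy estimate gives
\[
\binom tj\ge\frac{2^{t\,h(j/t)}}{t+1}\ge H^{h(\beta)}(\log H)^{-O(1)}.
\]
Since $t\le R/r$, the result follows from Example~\ref{e:binary} and \eqref{eq:lift}.
\end{proof}

\subsection{Digits that need many primes}

Let $p_1<p_2<\cdots$ be the primes, and let $P=p_1\cdots p_w$. The numbers $P/p_i$ were used to force large supports in \cite{ADEOW} and \cite{OPW1}. We need two of their properties.
\begin{enumerate}[(a)]
\item Every integer $s\ge wP$ can be written as $y_0P+\sum_{i=1}^wy_iP/p_i$ with integers $y_0\ge0$ and $0\le y_i<p_i$. In particular, it is a non-negative integer combination of the $P/p_i$.
\item If an integer combination of $P$ and the $P/p_j$ omits $P/p_i$, then it is divisible by $p_i$.
\end{enumerate}
For (a), choose $y_i$ with $y_iP/p_i\equiv s\pmod{p_i}$, and use the Chinese remainder theorem. Property (b) is immediate.

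Our construction uses a copy of this system for each digit of a positional numeral system. A common large summand limits the number of generators in any solution, and therefore limits the carries between digits.

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:primes}]
Take $\delta\le\varepsilon/4$. All estimates below hold for $z\ge z_0$ with $z_0$ large, uniformly in $H$ subject to $z\le\delta\ln H$.

\emph{The generators.} Put $k=\ln H/\ln z$ and
\[
\rho=\Big\lceil\frac k{\pi(z)}\Big\rceil,\qquad w_0=\Big\lceil\frac k\rho\Big\rceil,\qquad \mu=\lceil z^{2/3}\rceil,\qquad w=w_0+\mu .
\]
From $\pi(z)\ln z\le2z$ we get $\pi(z)/k\le2\delta$, and hence
\begin{equation}\label{eq:parameters}
\rho\ge\frac{\ln H}{2z}\ge2,\qquad (1-2\delta)\pi(z)\le\frac k\rho\le w_0\le\pi(z).
\end{equation}
It follows that $w\le z$, $p_w\le2z$ and $\rho w\le2k\le\log H$. Define
\[
P=p_1\cdots p_w,\qquad M=\lfloor H/\log H\rfloor,\qquad B=M^{1/\rho},\qquad K=B/P .
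\]
The numbers $B$ and $K$ need not be integers. Since $(\ln H)/\rho\ge(w_0-1)\ln z$,
\[
\ln K\ge\sum_{i\le w_0}\ln\frac z{p_i}-(\mu+1)\ln(2z)-\frac{\ln(2\log H)}\rho .
\]
The terms of $\sigma(z)$ are non-negative and decreasing, so the sum here is at least $(1-2\delta)\sigma(z)$. The other two terms are $o(\pi(z))$; for the last one, use \eqref{eq:parameters} and $z\le\ln H$. By \eqref{eq:sigma},
\begin{equation}\label{eq:K}
K\ge r^{r-1}e^{(1-\varepsilon)\pi(z)}\qquad\text{and}\qquad K\ge w .
\end{equation}

Let $N_j=\lfloor B^j\rfloor$ for $0\le j\le\rho$. Then $N_0=1$, $N_\rho=M$ and $B/2\le N_{j+1}/N_j\le2B$. Our knapsack is
\[
X=\{M\}\cup\{x_{ji}:0\le j<\rho,\ 1\le i\le w\},\qquad x_{ji}=M+N_j\frac P{p_i}.
\]
The $x_{ji}$ are distinct, because $B/2>p_w$. All generators lie in $[M,2M]$, so $\max(X)\le H$ and $H(X)\le2M\sqrt{\rho w+1}\le H$.

\emph{A long interval of feasible right-hand sides.} By the greedy algorithm, every integer in $[0,M)$ equals $\sum_{j<\rho}d_jN_j$ with integers $0\le d_j\le2B$. Shifting all the digits by $wP$, we see that every residue modulo $M$ has the form $\sum_js_jN_j$ with $wP\le s_j\le3B$. By (a), $s_j=\sum_iy_{ji}P/p_i$ with $y_{ji}\in\Z_{\ge0}$, and necessarily $\sum_iy_{ji}\le p_ws_j/P\le6zK$. So every residue class modulo $M$ contains a sum of at most $6\rho zK$ generators.

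Put $J=\lceil12\rho zK\rceil$. Each of these sums is at most $JM$. Adding copies of $M$ shows that every integer $b\in[JM,2JM)$ is feasible. Moreover, every solution for such a $b$ has $\|y\|_1<2J$.

\emph{Few residues have sparse solutions.} Suppose that $b\in[JM,2JM)$ has a solution $y$ with $\|y\|_0<k$. Put $s_j=\sum_iy_{ji}P/p_i$. Then
\[
b\equiv\sum_js_jN_j\pmod M,\qquad \sum_js_j\le JP.
\]
The solution omits more than $\rho w-k\ge\rho\mu$ of the generators $x_{ji}$. Choose a set $\Omega$ of exactly $\rho\mu$ omitted pairs $(j,i)$. The number of possible sets $\Omega$ is at most
\[
\binom{\rho w}{\rho\mu}\le(ew/\mu)^{\rho\mu}.
\]

Fix $\Omega$. Let $D_j$ be the product of the primes $p_i$ with $(j,i)\in\Omega$, and let $\mu_j$ be the number of these primes. By (b), $D_j$ divides $s_j$. We have $D_j\ge\mu_j!\ge(\mu_j/e)^{\mu_j}$ and $\sum_j\mu_j=\rho\mu$, so the convexity of $t\ln t$ gives
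\[
\prod_jD_j\ge(\mu/e)^{\rho\mu}.
\]
As $(s_j)$ runs over its possible values, the boxes $\prod_j[s_j,s_j+D_j)$ are disjoint. Since $D_j\le P$, they lie in the simplex $\{t\in\mathbb R^\rho_{\ge0}:\sum_jt_j\le(J+\rho)P\}$. Using $J+\rho\le14\rho zK$, the volume of this simplex is
\[
\frac{((J+\rho)P)^\rho}{\rho!}\le(14ezB)^\rho\le(40z)^\rho M .
\]
Hence there are at most $(40z)^\rho M(e/\mu)^{\rho\mu}$ vectors $(s_j)$ for this $\Omega$. Summing over $\Omega$, the number of possible residues of $b$ is at most
\[
M\Big(40z\Big(\frac{e^2w}{\mu^2}\Big)^{\mu}\Big)^{\rho}\le\frac M2,
\]
because $w/\mu^2\le z^{-1/3}$ and $\mu\ge z^{2/3}$.

\emph{Conclusion.} At least half of the integers in $[JM,2JM)$ have $\mo(b)\ge k$. By \eqref{eq:parameters},
\[
\E_X(k,2J)\ge\frac{JM}2\ge6\rho zKM\ge3K\ln H\cdot\frac H{2\log H}\ge KH .
\]
Since $K\le B\le\sqrt H$, we have $2J=O((\log H)^2\sqrt H)$, and so $2J\le R/r$. Now apply \eqref{eq:lift} and \eqref{eq:K}.
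\end{proof}

\subsection{Knapsacks with a coprime pair}

A single digit suffices for the last theorem.

\begin{proof}[Proof of the lower bound in Theorem~\ref{t:pair}]
Let $w=\lceil\gamma\log N/\log\log N\rceil$ and $P=p_1\cdots p_w$. By the prime number theorem, $P=N^{\gamma+o(1)}$. For large $N$, choose $M\equiv1\pmod P$ in $[N/3,N/2]$, and put
\[
X=\{M,\ M+P\}\cup\{M+P/p_i:1\le i\le w\}\subset\{1,\dots,N\}.
\]
The first two generators are coprime. Let $J=\lfloor M/P\rfloor=N^{1-\gamma+o(1)}$, so that $JP<M$. Consider the distinct integers
\[
b=\ell M+s,\qquad J/2\le\ell\le J,\quad wP\le s\le JP/4,\quad\gcd(s,P)=1 .
\]
The expression for $s$ in (a) has at most $J/4+wp_w\le\ell$ terms. Replacing each term by the corresponding generator, and padding with copies of $M$, shows that $b$ is feasible.

Now let $y$ be any solution for $b$. Then $\|y\|_1\le\ell$, because $b<(\ell+1)M$. Hence $b-\|y\|_1M$ is a combination of $P$ and the $P/p_i$ that lies in $[0,JP]\subset[0,M)$, and so it equals $s$. By (b), $y$ uses every generator $M+P/p_i$. Thus $\mo(b)\ge w$.

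Finally, Euler's function satisfies $\varphi(P)\ge P\prod_{i=2}^{w+1}(1-1/i)=P/(w+1)$. So the number of integers $b$ above is at least
\[
\frac J2\Big(\frac J4-w-1\Big)\frac P{w+1}=N^{2-\gamma-o(1)}.\qedhere
\]
\end{proof}

We close with the limits of these results.

\begin{remark}\label{r:range}
Theorem~\ref{t:primes} does not extend to $z=\ln H$. Let $P=p_1\cdots p_w$ be the largest such product not exceeding $H$, and let $X=\{P/p_i:i\le w\}$. Then $H(X)\le P$. By (a) and (b), every $b\ge wP$ coprime to $P$ has $\mo(b)=w$. We have $p_w\sim\ln H$ and
\[
w\ln p_w=\ln P+\sigma(p_w)=\ln H+(1+o(1))\frac{\ln H}{\ln\ln H}.
\]
Hence $w\ge\ln H/\ln\ln H$ for large $H$, and $\E_X(\ln H/\ln\ln H)$ is infinite.

We have not determined the counterpart of Theorem~\ref{t:primes} when $z/\ln H$ is a fixed positive constant, nor the exact powers of $\log H$ in Theorems~\ref{t:entropy} and~\ref{t:primes}.
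\end{remark}

\end{document}
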